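\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\tpa}{\textsf{TPA}}
\newcommand{\gpas}{\textsf{GPAS}}
\newcommand{\LG}{\textsf{LG}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The exact second order cost of a known relative error distribution
for functions of a Poisson mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given independent Poisson draws with mean $\mu$, Huber constructed an unbiased
estimate of $\mu$ whose relative error has a distribution free of $\mu$. This
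work determines, to second order, how many draws such an estimate needs when
the target is a general function $f(\mu)$. For relative standard deviation
$\sigma$, the best worst-case ratio of the expected number of draws to the
Cram\'er--Rao count over an interval of means is $1+\sigma\Delta/3+o(\sigma)$.
Here $\Delta$ is the oscillation over the interval of an explicit expression in
the first two derivatives of $\ln f$. A new estimate meets the factor
$1+\sigma\Delta/3$ to within a bounded number of draws. The excess over the
Cram\'er--Rao count can stay bounded, as it does for Huber's estimate, exactly
when $f(\mu)$ is a multiple of $(c+\mu^{1/3})^p$ or of $\exp(p\mu^{1/3})$. The
results are applied to normalizing constants.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent Poisson random variables with unknown mean
$\mu>0$, and let $f$ be a known positive function. The problem considered here
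is to estimate $f(\mu)$, from as few draws as possible, in such a way that the
distribution of the relative error is known exactly.

\begin{definition}
An \emph{estimate} $\hat f$ is computed from $X_1,\ldots,X_T$ and auxiliary
randomness. Its \emph{running time} $T$ is a stopping time that is almost
surely finite for every $\mu$. The estimate is \emph{$\sigma$-pivotal} on a set
$J$ if the relative error $\hat f/f(\mu)-1$ has the same distribution for all
$\mu\in J$, and has mean square at most $\sigma^2$.
\end{definition}

One draw carries Fisher information $1/\mu$. The benchmark for the running time
is therefore the Cram\'er--Rao count
\[
 n^*(\mu)=\frac{\mu f'(\mu)^2}{\sigma^2f(\mu)^2}
\]
(see \cite{wolfowitz} for the sequential form of the inequality). For
$f(\mu)=\mu$, Huber's Gamma Poisson Approximation Scheme (\gpas)
\cite{huberpois} with parameter $k$ is unbiased and $\sigma$-pivotal with
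$\sigma^2=1/(k-2)$. It satisfies
\begin{equation}\label{EQ:gpas}
 \mean[T]\le 1+k/\mu=n^*(\mu)+1+2/\mu .
\end{equation}
Its construction rests on the scaling of the Gamma distribution, which is of no
help for a target such as $e^\mu$.

For a general target, put $u=\ln\mu$ and $G(u)=\ln f(e^u)$. Assume throughout
that $f$ is real analytic on $(0,\infty)$ and that
\begin{equation}\label{EQ:growth}
 \sup_u |G^{(j)}(u)|/(1+e^u)<\infty,\qquad j=1,2,3,4 .
\end{equation}
This covers $\mu^p$, $e^{\mu}$, $1-e^{-\mu}$ and the Poisson probabilities. Let
$J=[\mu_1,\mu_2]$, with $0<\mu_1<\mu_2$, be an interval on which $f'\ne0$. An
interval of means is identified with the corresponding interval of values of
$u$. Define
\[
 \kappa=\frac{G'-3G''}{(G')^2},\qquad \Delta=\sup_J\kappa-\inf_J\kappa .
\]
Call a smooth function on $\real$ \emph{regular} if its first derivative is
bounded away from zero and each derivative of positive order is bounded.

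\begin{theorem}\label{THM:main}
\begin{enumerate}
\item[(a)] There are constants $C,\sigma_0>0$, depending only on $f$ and $J$,
such that for each $\sigma\le\sigma_0$ there is an unbiased estimate of
$f(\mu)$ that is $\sigma$-pivotal on all of $(0,\infty)$, has an explicit
relative error distribution, and satisfies
\[
 \mean[T]\le\Big(1+\frac{\sigma\Delta}{3}\Big)n^*(\mu)+C\Big(1+\frac1\mu\Big)
 \qquad\text{for all }\mu\in J .
\]
If $G$ is regular, then $J=(0,\infty)$ is also allowed.
\item[(b)] Every family of estimates that are $\sigma$-pivotal on
$J=[\mu_1,\mu_2]$, whether biased or not, satisfies
\[
 \sup_{\mu\in J}\frac{\mean[T]}{n^*(\mu)}\ge1+\frac{\sigma\Delta}{3}-o(\sigma)
 \qquad\text{as }\sigma\to0 .
\]
\end{enumerate}
\end{theorem}

When $f(\mu)=\mu$, the function $G(u)=u$ is regular and $\Delta=0$, so part (a)
gives back \eqref{EQ:gpas} with a larger constant. The theorem also identifies
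every target that behaves this well.

\begin{corollary}\label{COR:class}
There are $\sigma$-pivotal estimates with $\mean[T]\le n^*(\mu)+O(1)$ uniformly
on $J$ if and only if $f(\mu)$ is a constant multiple of $(c+\mu^{1/3})^p$ or
of $\exp(p\mu^{1/3})$, where $c\ge0$ and $p\ne0$. For every other $f$, the
smallest worst-case excess over $n^*$ has order $1/\sigma$.
\end{corollary}

\begin{proof}
By Theorem~\ref{THM:main}, it suffices to find when $\Delta=0$. Let
$r=\mu^{1/3}$ and $\gamma(r)=\ln f(r^3)$. Then $G'=r\gamma'/3$ and
$G'-3G''=-r^2\gamma''/3$, so $\kappa=3(1/\gamma')'$. Hence $\Delta=0$ exactly
when $1/\gamma'$ is affine. Integrating gives the two forms, and $c\ge0$
because $f$ is positive and analytic on $(0,\infty)$.
\end{proof}

Only Poisson draws are counted as cost. With probability $O(\sigma^2)$ the new
algorithm enters a step that evaluates integrals of known functions. The
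constants $C$ and $\sigma_0$ have not been optimized, and for $\mu$ itself
\gpas{} remains the method to use.

\subsection{Earlier estimates with a known error distribution}

Stein's two-stage procedure \cite{stein} estimates a normal mean with an error
distribution free of the variance. Girshick, Rubin and Sitgreaves \cite{grs}
watch a Poisson process until a fixed number of points has appeared, which makes
the relative error in the rate pivotal. Huber obtained the same distribution
from Bernoulli draws \cite{huberbern} and from Poisson draws \cite{huberpois}.

Later work lowered the cost of a given failure probability, by rescaling the
estimate \cite{fhr} or, for Bernoulli draws, by using two stages
\cite{hubertight}. The sequential methods of Chen \cite{chen} and Mendo
\cite{mendo} bound a failure probability or a mean square error without fixing
the error distribution. None of these works determines the second order cost of
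a known distribution for a general target.

Several ingredients below are borrowed. Double sampling with a bias correction
goes back to Cox \cite{cox}, and unbiased estimation by integral transforms is
treated by Tate \cite{tate}. Turning a bounded unbiased estimate into an exact
coin flip is a standard device for Bernoulli factories \cite{ko,lkpr}. Lou,
Bresler and Pananjady \cite{lbp} combine signed kernels with rejection sampling
to transform one location model into another. The role of $\mu^{1/3}$ in
removing the skewness of the Poisson likelihood is classical
\cite{anscombe,sprott}.

Section~\ref{SEC:method} builds the estimate, bounds its running time, and
proves the matching lower bound. Section~\ref{SEC:applications} applies the
theorem to normalizing constants.

\section{The method}\label{SEC:method}

An efficient estimate of $\ln f(\mu)$ has an error with skewness about
$\sigma\kappa$, and this varies with $\mu$. The variation can be cancelled with
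one fair coin, which both perturbs the number of draws and shifts the estimate.
That costs the factor $1+\sigma\Delta/3$. It leaves an error density within
$O(\sigma^2)$ of a fixed function, and a rarely used rejection step removes the
remainder.

Write $H=G/\sigma$, let $\varphi$ be the standard normal density, and let
$\rho(x)=e^x-1-x$. Note that $\rho(x)\ge\min(x^2,|x|)/3$. Constants $C,c>0$ may
depend on $f$ and $J$ and may change from line to line. The parameter $\sigma$
is always sufficiently small. Every call to a subroutine uses fresh draws.

\subsection{Gamma variables on the log scale}

\begin{fact}[\cite{huberpois}]
For a positive integer $k$, \gpas{} produces a Gamma variable with shape $k$
and rate $\mu$ from at most $1+k/\mu$ draws on average.
\end{fact}

For real $n\ge1$, take $k=\lceil n\rceil$. If $k>n$, multiply the Gamma
variable by an independent $\textsf{Beta}(n,k-n)$. The result $P$ is Gamma with
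shape $n$ and rate $\mu$. Let $\LG(n)$ return $\ln(n/P)$. This costs at most
$1+(n+1)/\mu$ draws on average, and
\[
 \LG(n)=u+\zeta_n/\sqrt n ,
\]
where $\zeta_n$ has the density
\[
 \varphi_n(z)=\frac{n^{n-1/2}e^{-n}}{\Gamma(n)}\,e^{-n\rho(-z/\sqrt n)} .
\]
Put $\bar\varphi_n(z)=\varphi(z)\big(1+z^3/(6\sqrt n)\big)$.

\begin{lemma}\label{LEM:gamma}
Fix $M>0$. For all large $n$, all $z$ and $0\le j\le4$,
\[
 |\varphi_n^{(j)}(z)|\le Cn^2e^{-n\rho(-z/\sqrt n)/2},\qquad
 |\varphi_n^{(j)}(z)-\bar\varphi_n^{(j)}(z)|\le C_Mn^{-1}e^{-M|z|}.
\]
In particular, $|\varphi_n^{(j)}(z)|\le C_Me^{-M|z|}$.
\end{lemma}

\begin{proof}
Let $Q(z)=n\rho(-z/\sqrt n)$. Its first four derivatives are bounded by
$C\sqrt n(1+Q)$, which gives the first inequality.

For $|z|\le n^{1/6}$, the function $Q-z^2/2+z^3/(6\sqrt n)$ and its first four
derivatives are $O((1+z^4)/n)$, and $z^3/\sqrt n$ is bounded. By Stirling's
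formula, $|\varphi_n^{(j)}-\bar\varphi_n^{(j)}|$ is then at most $\varphi(z)/n$
times a fixed polynomial in $|z|$. For $|z|>n^{1/6}$ we have
$Q\ge n^{1/6}|z|/3$, so $|\varphi_n^{(j)}|$ and $|\bar\varphi_n^{(j)}|$ are each
at most $n^{-1}e^{-M|z|}$ for large $n$.
\end{proof}

\subsection{Making the skewness constant}\label{SEC:skew}

Let $J_1$ and $J_2$ be the closed $r$- and $2r$-neighborhoods of $J$ on the $u$
scale, with $r>0$ so small that $G'\ne0$ on $J_2$. Choose a regular $\tilde G$
equal to $G$ on $J_2$, by joining $G'$ smoothly to a constant of the same sign
and integrating. When $J=(0,\infty)$, take $J_1=J_2=\real$ and $\tilde G=G$. In
this subsection only, $G$, $H$ and $\kappa$ refer to $\tilde G$.

Let $\kappa_0$ be the midpoint of the range of $\kappa$ on $J$, and let
$\tau=\Delta/6$. The function that the error density should approximate is
\[
 p_0(x)=\varphi(x)\Big[1+\frac{\sigma\kappa_0}{6}(x^3-3x)
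        +\frac{\sigma\tau}{8}(x^4-6x^2+3)\Big].
\]
Define three functions $d,s,\theta$ of $u$ as follows.
\begin{itemize}
\item If $\Delta>0$, let $d=(\kappa_0-\kappa)/(3\sqrt\tau)$ and $s=\theta=0$.
\item If $\Delta=0$, then $\kappa=\kappa_0$ on $J_2$ by analyticity. Let $d=0$.
Let $s$ be smooth with values in $[0,1/2]$, equal to $0$ on $J$ and to $1/2$
off $J_2$. Let $\theta=\frac23(\kappa_0-\kappa)+\frac16(2-s^2)\kappa$.
\end{itemize}
In both cases these functions and all their derivatives are bounded. With
$v_0=1-s^2$,
\begin{equation}\label{EQ:match}
 v_0^2\kappa+6s^2\theta+3\sqrt\tau\,d=\kappa_0\ \text{ on }\real,\qquad
 s=0\text{ and }d^2\le\tau\ \text{ on }J .
\end{equation}
Finally, put $b=\frac12\inf|G'|$ and
$\beta=v_0/G'+(v_0/G')'-G''/(2b^2)+\theta$.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textsc{Two\_Stage}\qquad \emph{Input:} $\sigma$\quad
\emph{Output:} $\tilde Y$}\\
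\midrule
1) & $n\leftarrow b^2/\sigma^2$,\quad $U\leftarrow\LG(n)$\\
2) & Draw $S$ uniformly from $\{-1,1\}$, and draw a standard normal $Z$\\
3) & $v\leftarrow v_0(U)-\sigma d(U)^2+S\sqrt{\tau\sigma}$,\quad
     $k\leftarrow G'(U)^2/(\sigma^2v)$\\
4) & $m\leftarrow k-n$,\quad $U'\leftarrow\LG(m)$\\
5) & $\tilde Y\leftarrow H(U)+(m/k)H'(U)(U'-U)+S\sqrt\sigma\,d(U)$\\
   & \qquad\quad ${}+s(U)Z+\sigma\theta(U)Z^2-\sigma\beta(U)$\\
\bottomrule
\end{tabular}
\end{center}

For small $\sigma$ we have $v\in[1/2,2]$, so $n\le m\le C/\sigma^2$. Let
$\tilde h_u$ be the density of $\tilde Y$. For a Borel set $E$, let $h_u^E$ be
the density of the measure $\prob(\tilde Y\in\cdot\,,\ U\in E)$.

\begin{lemma}\label{LEM:two}
For all $u,y$, with $x=y-H(u)$,
\begin{align}
 |\partial_u^i\partial_y^l h^E_u(y)|&\le C\sigma^{-i}e^{-2|x|},&&i+l\le4,
 \label{EQ:crude}\\
 |\partial_u^i\partial_y^l[\tilde h_u(y)-p_0(y-H(u))]|
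 &\le C\sigma^{2-i}e^{-2|x|},&&i+l\le3. \label{EQ:fine}
\end{align}
For $\mu\in J$, the expected number of draws is at most
$(1+\sigma\Delta/3)n^*(\mu)+C(1+1/\mu)$.
\end{lemma}

\begin{proof}
\emph{The density.} Condition on $S$, $Z$ and $U=w=u+\sigma z/b$. Put
\[
 A_1=bv/G'(w),\qquad A_2=\operatorname{sgn}(G')\sqrt{v-A_1^2},\qquad A_3=s(w).
\]
Then $A_2^2=vm/k\in[1/4,2]$ and $\tilde Y-H(u)=R+A_2\zeta_m$, where
\[
 R=A_1z+\frac zb\int_0^1\big[G'(u+t\sigma z/b)-G'(w)\big]\,dt
   +S\sqrt\sigma\,d(w)+A_3Z+\sigma\theta(w)Z^2-\sigma\beta(w).
\]
In particular $|R|\le C(1+|z|+|Z|+\sigma Z^2)$, and
\begin{equation}\label{EQ:density}
 h_u^E(y)=\mean_{S,Z}\int_E\sqrt n\,\varphi_n\big(\sqrt n(w-u)\big)\,
 \frac1{|A_2|}\varphi_m\Big(\frac{x-R}{A_2}\Big)\,dw .
\end{equation}
For fixed $(w,S,Z)$, the quantities $m$ and $A_2$ are constant, and the
argument of $\varphi_m$ is $y/A_2-\sqrt m\,u$ plus a constant. So each
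derivative in $u$ produces a factor $O(1/\sigma)$, and each derivative in $y$ a
factor $O(1)$. Use $e^{-2|x-R|}\le e^{-2|x|}e^{2|R|}$ and
Lemma~\ref{LEM:gamma} with $M$ large. This proves \eqref{EQ:crude}. The same
argument shows that replacing $\varphi_n,\varphi_m$ by
$\bar\varphi_n,\bar\varphi_m$ causes an error of the size allowed in
\eqref{EQ:fine}.

\emph{The expansion.} Make this replacement with $E=\real$, change the variable
of integration to $z$, and write $\varepsilon$ for $\sqrt\sigma$. Call the
result $q(u,x,\varepsilon)$. Since $n^{-1/2}=\varepsilon^2/b$ and
$m^{-1/2}=\varepsilon^2(G'(w)^2/v-b^2)^{-1/2}$, the integrand is smooth in
$(u,x,\varepsilon)$ for $\varepsilon$ in a neighborhood of $0$. Each of its
partial derivatives is bounded by $\varphi(z)e^{-2|x-R|}$ times a polynomial in
$|z|$ and $|Z|$. Hence each partial derivative of $q$ is $O(e^{-2|x|})$,
uniformly in $u$. Also $q$ is even in $\varepsilon$, because $S$ is symmetric.
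By Taylor's theorem,
\[
 q=q_0(u,x)+\sigma q_1(u,x)+O(\sigma^2e^{-2|x|}),
\]
and the remainder obeys the same bound after up to three derivatives in
$(u,x)$. By the chain rule, \eqref{EQ:fine} follows once
$q_0+\sigma q_1=p_0$ is shown.

\emph{The coefficients.} Let $z_1=z$, $z_2$ and $z_3=Z$ be independent standard
normals. The Fourier transform of $q$ in $x$ is
\[
 \mean\Big[\Big(1+\frac{z_1^3}{6\sqrt n}\Big)\Big(1+\frac{z_2^3}{6\sqrt m}\Big)
 e^{it(R+A_2z_2)}\Big].
\]
Let $a_j(u)$ be the value of $A_j$ at $\varepsilon=0$. Then $a=(a_1,a_2,a_3)$
is a unit vector for every $u$, so the leading term is $e^{-t^2/2}$. Terms of
order $\sigma$ have three sources, and their interactions are of higher order.
After division by $\sigma e^{-t^2/2}$, the contributions are as follows.

First, the coin. With $w$ frozen at $u$, and given $S$, the variable
$\sum_jA_jz_j+S\sqrt\sigma\,d$ is normal with mean $S\sqrt\sigma\,d$ and
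variance $1-\sigma d^2+S\sqrt{\tau\sigma}$. Averaging over $S$ contributes
\[
 (it)^3\sqrt\tau\,d/2+(it)^4\tau/8 .
\]

Second, the two cubic factors. We have
$\mean[z_j^3e^{it\sum_l a_lz_l}]=((ita_j)^3+3ita_j)e^{-t^2/2}$. To leading
order $a_1/\sqrt n=a_2/\sqrt m=\sigma v_0/G'$, and $a_1^2+a_2^2=v_0$. These
factors therefore contribute
\[
 it\,v_0/G'+(it)^3v_0^2/(6G') .
\]

Third, the remaining part of $R+A_2z_2$. To first order it is
$\sigma(Q-\beta)$, where $Q$ is the quadratic form
\[
 Q(z_1,z_2,z_3)=\frac{z_1}b\sum_ja_j'z_j-\frac{G''z_1^2}{2b^2}+\theta z_3^2 .
\]
It contributes $it(\operatorname{tr}Q-\beta)+(it)^3Q(a)$. Since $a_1=bv_0/G'$
and $\sum_ja_ja_j'=0$,
\[
 \operatorname{tr}Q-\beta=-v_0/G',\qquad
 Q(a)=-v_0^2G''/(2(G')^2)+\theta s^2 .
\]

By \eqref{EQ:match}, the three contributions add up to
$(it)^3\kappa_0/6+(it)^4\tau/8$. This agrees with the transform of $p_0$.

\emph{The cost.} Averaging over $S$ gives
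$\mean[1/v\mid U]=1+\sigma(\tau+d(U)^2)+O(\sigma^2+s(U)^2)$. By
Lemma~\ref{LEM:gamma}, both $\mean[U-u]$ and $\mean[(U-u)^2]$ are
$O(\sigma^2)$. For $u\in J$, Taylor's theorem and \eqref{EQ:match} now give
\[
 \mean[k]=\sigma^{-2}G'(u)^2\big(1+\sigma(\tau+d(u)^2)\big)+O(1)
 \le(1+\sigma\Delta/3)\,\mu n^*(\mu)+C .
\]
The expected number of draws is at most $2+(\mean[k]+2)/\mu$.
\end{proof}

\subsection{Means outside the interval}

If $J=(0,\infty)$, set $Y=\tilde Y$ and $\lambda(u)=1/\sigma$.
Lemma~\ref{LEM:global} below is then part of Lemma~\ref{LEM:two}.

Otherwise, set $\lambda(u)=(1+e^u)/\sigma$. The difference
$H_1=(G-\tilde G)/\sigma$ must be restored when $u$ is far from $J$. Fix a
smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. A \emph{pilot} takes the sum $N$ of $\nu=\lceil A/\sigma\rceil$
draws and returns $B=2(1+N/\nu)$. The constant $A\ge16$ is chosen in the next
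proof. The event $B\le\mu$ forces $\mu\ge2$ and $N\le\nu\mu/2$, so Chernoff's
bound gives
\begin{equation}\label{EQ:pilot}
 \prob(B\le\mu)\le e^{-A\lambda(u)/16}.
\end{equation}
The Poisson probabilities $P_u(N)$ of the pilot satisfy
\begin{equation}\label{EQ:score}
 |\partial_u^jP_u(N)|\le C(1+N+\nu\mu)^jP_u(N),\qquad j\le3 .
\end{equation}
Put $H_B(w)=\chi(e^w/B)H_1(w)$. By \eqref{EQ:growth}, its first four
derivatives are bounded by $CB/\sigma$ on all of $\real$.

Now run \textsc{Two\_Stage}. If $U\in J_1$, set $Y=\tilde Y$. If not, run a
pilot and set
\[
 Y=\tilde Y+H_B\big(\LG(B^2/\sigma^6)\big).
\]

\begin{lemma}\label{LEM:global}
The density $h_u$ of $Y$ satisfies, for all $u,y$ and $0\le j\le3$,
\[
 |\partial_u^j[h_u(y)-p_0(y-H(u))]|\le C\sigma^2\lambda(u)^je^{-2|y-H(u)|}.
\]
The expected number of draws is finite for all $\mu$, and on $J$ it obeys the
bound in Lemma~\ref{LEM:two}.
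\end{lemma}

\begin{proof}
Write $x=y-H(u)$ and $\lambda=\lambda(u)$. Let $h^{\rm in}_u$ and
$h^{\rm out}_u$ be $h_u^E$ for $E=J_1$ and for its complement. Given $N$, write
the last call to $\LG$ as $u+\xi$, where $\xi=\sigma^3\zeta/B$ and
$\zeta=\zeta_{B^2/\sigma^6}$. Then
\begin{align*}
 h_u(y)-p_0(x)={}&\big[\tilde h_u(y-H_1(u))-p_0(x)\big]
  +\big[h^{\rm in}_u(y)-h^{\rm in}_u(y-H_1(u))\big]\\
 &+\sum_NP_u(N)\,
 \mean_\xi\big[h^{\rm out}_u(y-H_B(u+\xi))-h^{\rm out}_u(y-H_1(u))\big].
\end{align*}
The first bracket obeys the claimed bound by \eqref{EQ:fine} and the chain
rule.

The second bracket vanishes on $J_2$. For $u\notin J_2$, put $L=1+|u|+e^u$.
Every $w\in J_1$ has $\rho(u-w)\ge cL$. So in \eqref{EQ:density}, the first
inequality of Lemma~\ref{LEM:gamma} supplies a factor $e^{-cL/\sigma^2}$. Both
$|z|$ and $|H_1(u)|$ are at most $CL/\sigma$. The bracket and its first three
derivatives are therefore at most $e^{-cL/\sigma^2+CL/\sigma}e^{-2|x|}$, which
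is small enough.

Consider the expectation in the sum. If $B>\mu$, then $H_B=H_1$ near $u$. The
difference $D(u)=H_B(u+\xi)-H_B(u)$ and its first three derivatives are at most
$C\sigma^2|\zeta|$. The expectation equals
\[
 -\mean_\xi\int_0^1D(u)\,(\partial_yh_u^{\rm out})\big(y-H_1(u)-tD(u)\big)\,dt .
\]
By \eqref{EQ:crude} and Lemma~\ref{LEM:gamma}, its $j$th derivative is at most
$C\sigma^2\lambda^je^{-2|x|}$.

If $B\le\mu$, then $|H_1(u)|+|H_B(u+\xi)|\le C\lambda+C\sigma^2|\zeta|$, and
the derivatives of $H_B$ are at most $C\lambda$. By \eqref{EQ:crude}, the $j$th
derivative of the expectation is at most $C\lambda^je^{C_1\lambda}e^{-2|x|}$,
where $C_1$ does not depend on $A$. Take $A=16(C_1+1)$. Differentiate the sum
term by term, using \eqref{EQ:pilot}, \eqref{EQ:score} and
$e^{-\lambda}\le C\sigma^2$. This gives the claimed bound.

Finally, the extra steps have finite expected cost for each $\mu$. On $J$ they
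cost $O(\sigma^{-6})$ and are run with probability $O(e^{-c/\sigma})$.
\end{proof}

\subsection{Making the distribution exact}

The rejection step needs a coin whose chance of heads is a known function of
the unknown $u$. The next lemma supplies it.

\begin{lemma}\label{LEM:coin}
Let $F\in C^3(\real)$ be known, with $|F^{(j)}|\le a\lambda^j$ on $\real$ for
$0\le j\le3$. There is an estimate $\hat F$ with $\mean[\hat F]=F(u)$ for every
$u$, and $|\hat F|\le Ca$ always. Its expected running time is finite, and is at
most $C(1+1/\mu)\sigma^{-2}$ on $J$.
\end{lemma}

\begin{proof}
First suppose that $|F^{(j)}|\le a\Lambda^j$ for a large constant $\Lambda$.
Draw $w=\LG(\Lambda^2)$ and set
\[
 F_w(u')=F(u')\,\chi(\Lambda|w-u'|)\big/\mean[\chi(|\zeta_{\Lambda^2}|)] .
\]
Then $\mean[F_w(u)]=F(u)$. The function $F_w$ is supported on an interval of
length $4/\Lambda$, and $|F_w^{(j)}|\le Ca\Lambda^j$. Write
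$F_w(u')=\int\Phi(t)e^{itu'}dt$ and $\varpi(t)=1+t^2/\Lambda^2$. The
Cauchy--Schwarz inequality and Plancherel's theorem give
\[
 \int|\Phi|\varpi\le\Big(\int\varpi^{-1}\Big)^{1/2}
 \Big(\int|\Phi|^2\varpi^3\Big)^{1/2}
 \le(\pi\Lambda)^{1/2}(Ca^2/\Lambda)^{1/2}=C_2a .
\]
Draw $t$ from the subprobability density $|\Phi|/(C_2a)$, and output $0$ with
the leftover probability. Given $t$, let $k=t^2+1$ and output
\[
 C_2a\operatorname{Re}\Big[\frac{\Phi(t)}{|\Phi(t)|}\,
 \frac{\Gamma(k)}{k^{it}\Gamma(k-it)}\,e^{it\,\LG(k)}\Big].
\]
Since $\mean[e^{it\,\LG(k)}]=e^{itu}k^{it}\Gamma(k-it)/\Gamma(k)$, the output
has mean $F_w(u)$ given $w$. It is bounded by $\sqrt e\,C_2a$, because
\[
 \frac{\Gamma(k)^2}{|\Gamma(k-it)|^2}
 =\prod_{j\ge0}\Big(1+\frac{t^2}{(k+j)^2}\Big)\le e .
\]
Since $k\le\Lambda^2\varpi(t)$, the expected number of draws is at most
$2+C\Lambda^2/\mu$. This settles the case $\lambda=1/\sigma$.

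When $\lambda(u)=(1+e^u)/\sigma$, let $\eta_0(u)=\sum_NP_u(N)\chi(e^u/B)$. By
\eqref{EQ:pilot} and \eqref{EQ:score}, $\eta_0\ge1/2$ and
$|\eta_0^{(j)}|\le C\lambda^j$. Run a pilot, and apply the first case with
$\Lambda=B/\sigma$ to the function
\[
 u'\mapsto F(u')\chi(e^{u'}/B)/\eta_0(u').
\]
Its $j$th derivative is at most $Ca\Lambda^j$, and its value at $u$ has mean
$F(u)$. The cost bound follows from $\mean[B^2]\le C(1+\mu)^2$.
\end{proof}

Let $L$ have the Laplace density $e^{-|x|}/2$, and let $\ell$ be the density of
the sum of $L$ and an independent standard normal. Let $\eta=C_0\sigma^2$,
where $C_0$ is a large constant. Define
\begin{equation}\label{EQ:law}
 p=(1-\eta)p_0+\eta\ell .
\end{equation}
For $|t|<1$, the moment generating function of $p$ is
\[
 M(t)=e^{t^2/2}\Big[(1-\eta)\Big(1+\frac{\sigma\kappa_0t^3}6
      +\frac{\sigma\tau t^4}8\Big)+\frac{\eta}{1-t^2}\Big].
\]
Let $g_u$ be the density of $Y+L$, with $L$ independent of $Y$, and put
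\[
 r_u(y)=\frac{p(y-H(u))-(1-\eta)h_u(y)}{\eta},\qquad
 F_y(u)=\frac{r_u(y)}{g_u(y)}-1 .
\]
For each $y$, the function $F_y$ is known.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textsc{Pivotal\_Estimate}\qquad \emph{Input:} $\sigma$\quad
\emph{Output:} $\hat f$}\\
\midrule
1) & With probability $1-\eta$, draw $Y$, set $y\leftarrow Y$, and go to line 6\\
2) & Repeat\\
3) & \quad Draw $Y$ and $L$, and set $y\leftarrow Y+L$\\
4) & \quad $\hat F\leftarrow$ the estimate of $F_y(u)$ from Lemma~\ref{LEM:coin}\\
5) & Until a $\textsf{Bern}((1+\hat F)/2)$ draw equals 1\\
6) & $\hat f\leftarrow e^{\sigma y}/M(\sigma)$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}[Proof of Theorem~\ref{THM:main}(a)]
Write $x=y-H(u)$. We have $\ell(x)\ge ce^{-|x|}$ and
$|\ell^{(j)}(x)|\le Ce^{-|x|}$. The convolution of $e^{-2|x|}$ with $e^{-|x|}$
is at most $2e^{-|x|}$. So for $j\le3$, Lemma~\ref{LEM:global} gives
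\[
 |\partial_u^j[r_u(y)-\ell(x)]|\le CC_0^{-1}\lambda^je^{-|x|},\qquad
 |\partial_u^j[g_u(y)-\ell(x)]|\le C\sigma\lambda^je^{-|x|},
\]
with $C$ independent of $C_0$. By the quotient rule,
$|F_y^{(j)}|\le C(C_0^{-1}+\sigma)\lambda^j$, uniformly in $y$. Take $C_0$
large and then $\sigma_0$ small. Lemma~\ref{LEM:coin} then gives
$|\hat F|\le1$, so line 5 is well defined and $r_u\ge0$.

A proposal $y$ is accepted with probability $r_u(y)/(2g_u(y))$. Since
$\int r_u=1$, each trial succeeds with probability $1/2$, and the accepted
value has density $r_u$. At line 6, therefore, $y$ has density
$(1-\eta)h_u(y)+\eta r_u(y)=p(y-H(u))$. For every $\mu>0$,
\[
 \hat f/f(\mu)=e^{\sigma W}/M(\sigma),\qquad\text{where $W$ has density }p .
\]
In particular $\hat f$ is unbiased.

The loop is entered with probability $C_0\sigma^2$ and runs twice on average.
By Wald's identity, it adds at most $C(1+1/\mu)$ to the expected running time
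on $J$. The variance of the relative error is
$M(2\sigma)/M(\sigma)^2-1=\sigma^2+O(\sigma^4)$. Running the algorithm with
input $\sigma(1-C_3\sigma^2)$, for a large constant $C_3$, brings this variance
below $\sigma^2$ and adds at most $C/\mu$ to the bound on the running time.
\end{proof}

The term $\sigma\Delta/3$ is the price of a common error distribution. Indeed,
take $\tau=d=s=\theta=0$ in \textsc{Two\_Stage}. The expansion in the proof of
Lemma~\ref{LEM:two} holds with $\kappa(u)$ in place of $\kappa_0$. On $J$, the
estimate $e^{\sigma\tilde Y}$ then has mean square relative error
$\sigma^2+O(\sigma^4)$ and uses $n^*+O(1)$ draws.

\subsection{No pivotal estimate is faster}

Given the data, the scaled error of any estimate is nearly normal, with some
mean $x$ and variance $v$. It will turn out that the excess running time is at
least the average of $x^2+(v-1)^2/v$. The next inequality limits how much
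skewness such a mixture of normals can produce. It is tight to second order
along $x=\pm(v-1)$, the directions used by the coin in \textsc{Two\_Stage} at
the extremes of $\kappa$. Let
\[
 \omega=\sqrt{10/3},\qquad
 \psi(x)=\frac65\Big(x-e^{5/3}\,\frac{\sin\omega x}{\omega}\Big),\qquad
 \Psi(x,v)=\mean[\psi(x+\sqrt v\,Z)],
\]
where $Z$ is standard normal. Then $\mean[\psi'(Z)]=0$ and
$\mean[\psi'''(Z)]=4$, so integration by parts gives
\begin{equation}\label{EQ:four}
 \mean[Z^3\psi(Z)]=\mean[Z^2\psi'(Z)]=4 .
\end{equation}

\begin{lemma}\label{LEM:ineq}
For all real $x$ and all $v>0$, \ $|\Psi(x,v)|\le x^2+(v-1)^2/v$.
\end{lemma}

\begin{proof}
Since $\Psi$ is odd in $x$, only the upper bound is needed. Put
\[
 S=\frac{\sin\omega x}{\omega},\qquad s=\frac53(v-1)>-\frac53,\qquad
 t=\frac35(1-e^{-s})<\frac35 .
\]
Then $|S|<0.55$ and $\Psi=\frac65(x-S)+2tS$.

The first step is to show that $(v-1)^2/v\ge t^2/(1-2t/3)$. Clearing
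denominators gives $(5+3s)(2\cosh s-2)\le s^2(3e^s+2)$, or equivalently
\[
 (5+3s)\sum_{j\ge1}\frac{2s^{2j}}{(2j+2)!}\le3(e^s-1-s).
\]
For $s\ge0$ this holds coefficient by coefficient. For $-5/3<s<0$, the left
side is at most $5(s^2/12)/(1-s^2/30)\le s^2/2$, and the right side is at least
$3(s^2/2+s^3/6)\ge2s^2/3$.

It remains to show that $M-2tS+t^2/(1-2t/3)\ge0$, where
$M=x^2-\frac65(x-S)$. Multiplying by $1-2t/3>0$ turns the left side into
\[
 (1+4S/3)t^2-2(S+M/3)t+M .
\]
This quadratic has a positive leading coefficient, and its discriminant is
$4[(S-M/3)^2-M]$. So it suffices to check $(S-M/3)^2\le M$, for $M$ or for any
smaller number in its place.

If $x\le-1$ or $x\ge2$, then $M\ge0.9$, and $(S-0.3)^2\le0.9$. The case $x=0$
is trivial. For the remaining $x$, put $q=6(x-S)/(5x^2)$ and $y=1-x/3-qx/2$.
The condition becomes $y^2\le1-q$.

Let $0<x<2$. Then $0\le q\le2x/3$. The derivative of
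$(\vartheta-\sin\vartheta)/\vartheta^2$ has the sign of
$\tan(\vartheta/2)-\vartheta/2$, so on $(0,2\pi)$ this function peaks at $\pi$.
Hence $q\le6\omega/(5\pi)<0.7$, and
\[
 -\sqrt{1-q}<-0.4<y\le1-q/2-3q^2/4\le\sqrt{1-q}.
\]

Let $x=-a$ with $0<a<1$. The sine series gives
$5a/9\le2a/3-a^3/9\le-q\le2a/3$. Hence $0<y\le1+a/3-5a^2/18$, and
$y^2\le1+2a/3-4a^2/9\le1-q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}(b)]
Suppose that for some real $\gamma$, along a sequence $\sigma\to0$, we have
$\mean[T]\le(1+\gamma\sigma)n^*(\mu)$ on $J$. It must be shown that
$\gamma\ge\Delta/3$. Let $W=(\hat f/f(\mu)-1)/\sigma$. For $\mu\in J$ we have
$\mean[W^2]\le1$, and $m_\sigma=\mean[\psi(W)]$ does not depend on $\mu$.

\emph{A prior.} Fix $u_0$ and $r>0$ with $[u_0-2r,u_0+2r]\subset J$. Give $\mu$
the Gamma prior with shape $k_0=\sigma^{-1/2}$ and rate $k_0e^{-u_0}$. From now
on, $\mean$ includes the prior. Let $\mathcal F$ be generated by $T$, the
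observed draws and the auxiliary randomness. Given $\mathcal F$, the mean $\mu$
is Gamma with shape $K=k_0+X_1+\cdots+X_T$ and rate $k_0e^{-u_0}+T$. That is,
\[
 u=\bar U-\xi,\qquad \bar U=\ln\frac{K}{k_0e^{-u_0}+T},\qquad
 \xi=\frac{\zeta}{\sqrt K},
\]
where $\zeta$ has conditional density $\varphi_K$.

Let $\cA=\{|\bar U-u_0|\le r\}$ and $\cB=\{|\xi|\le r\}$. On $\cA\cap\cB$ we
have $u\in J$. By Lemma~\ref{LEM:gamma}, $\bar U\to u_0$ in probability, and
$\cA\cap\cB$ fails with probability smaller than any power of $\sigma$. Write
$\langle V\rangle=\mean[V\mathbf 1_{\cB}\mid\mathcal F]$. For a function $F$
bounded in $C^4[-r,r]$, the same lemma and Taylor's theorem give
\begin{equation}\label{EQ:moments}
 \langle F(\xi)\rangle=F(0)+O(K^{-1}),\qquad
 \langle F(\xi)\rangle=\frac{F''(0)}{2K}+O(K^{-2})\ \text{ if }F(0)=F'(0)=0 .
\end{equation}
On $\cA$, define the $\mathcal F$-measurable quantities
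\[
 a=\frac{G'(\bar U)}{\sigma\sqrt K},\qquad v=a^2,\qquad
 D=\frac{\hat fe^{-G(\bar U)}-1}{\sigma},\qquad Q=D^2+\frac{(v-1)^2}{v}.
\]
Then $W=D+(1+\sigma D)R$, where $R=(e^{G(\bar U)-G(\bar U-\xi)}-1)/\sigma$.

\emph{The excess cost bounds the mean of $Q$.} By Wald's identity,
$\mean[K\mid u]\le k_0+(1+\gamma\sigma)G'(u)^2/\sigma^2$ for $u\in J$. By
\eqref{EQ:moments}, $\langle\sigma^2K/G'(u)^2\rangle=1/v+O(\sigma^2)$ on $\cA$.
Hence
\begin{equation}\label{EQ:cost}
 \mean[v^{-1}\mathbf 1_{\cA}]\le1+\gamma\sigma+o(\sigma).
\end{equation}
Also, \eqref{EQ:moments} gives $\langle R\rangle=O(1/(\sigma K))$ and
$\langle R^2\rangle=v+O(v/K)$. Both $1/(\sigma K)$ and $\sigma v$ are
$O(\sqrt{v/K})$. So for fixed $\alpha\in(0,1)$ and small $\sigma$,
\begin{align*}
 \langle W^2\rangle&\ge(1-C/K)D^2-C|D|\sqrt{v/K}+v-Cv/K\\
 &\ge(1-\alpha)D^2+v-C_\alpha v/K .
\end{align*}
If $v\le2$, then $v/K=O(\sigma^2)$. If $v>2$, then $(v-1)^2/v\ge v/4$, so
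$C_\alpha v/K\le\alpha(v-1)^2/v$ because $K\ge k_0\to\infty$. In both cases,
\[
 \langle W^2\rangle+v^{-1}-2\ge(1-\alpha)Q-C_\alpha\sigma^2 .
\]
Take expectations on $\cA$, and use
$\mean[\langle W^2\rangle\mathbf 1_{\cA}]\le1$ and \eqref{EQ:cost}. Since
$\alpha$ is arbitrary,
\begin{equation}\label{EQ:Q}
 \mean[Q\mathbf 1_{\cA}]\le\gamma\sigma+o(\sigma).
\end{equation}
In particular, $(D,v)\to(0,1)$ in probability.

\emph{The value of $m_\sigma$.} Since $|\psi(x)|\le C|x|$, the Cauchy--Schwarz
inequality gives
$m_\sigma=\mean[\langle\psi(W)\rangle\mathbf 1_{\cA}]+o(\sigma)$. Split $\cA$
according to the size of $Q$.

Suppose that $Q>1/2$. We have
$\langle|W-D-a\zeta|\rangle\le C(|D|+\sqrt v)/\sqrt K$. Since $\psi$ is
Lipschitz, Lemma~\ref{LEM:gamma} gives
\[
 |\langle\psi(W)\rangle-\Psi(D,v)|\le C(|D|+\sqrt v)/\sqrt K\le C\sigma^{1/4}Q .
\]
By \eqref{EQ:Q}, this error has expectation $o(\sigma)$.

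Suppose that $Q\le1/2$. Then $|D|\le1$, $v\in[1/2,2]$ and
$K^{-1/2}=\sigma a/G'$, with derivatives of $G$ taken at $\bar U$. On $\cB$,
\[
 W=D+a\zeta+\sigma P(\zeta)+O\big(\sigma^2(1+|\zeta|^3)\big),\qquad
 P(z)=Daz+\frac v2\Big(1-\frac{G''}{(G')^2}\Big)z^2 .
\]
Since $\psi'$ and $\psi''$ are bounded, Lemma~\ref{LEM:gamma} gives
\[
 \langle\psi(W)\rangle=\Psi(D,v)+\sigma\int\Big[\frac{az^3}{6G'}\psi(D+az)
 +P(z)\psi'(D+az)\Big]\varphi(z)\,dz+O(\sigma^2).
\]
The integral is bounded. By \eqref{EQ:four} and the oddness of $\psi$, it
converges in probability to
\[
 \frac{2}{3G'(u_0)}+2\Big(1-\frac{G''(u_0)}{G'(u_0)^2}\Big)
 =\frac23\kappa(u_0)+2 .
\]

Together, the two cases show that
\[
 m_\sigma=\mean[\Psi(D,v)\mathbf 1_{\cA}]
 +\sigma\Big(\frac23\kappa(u_0)+2\Big)+o(\sigma).
\]
Lemma~\ref{LEM:ineq} and \eqref{EQ:Q} now yield
$|m_\sigma/\sigma-2-\frac23\kappa(u_0)|\le\gamma+o(1)$. The number $m_\sigma$
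does not depend on $u_0$. So any two interior points of $J$ satisfy
$\frac23|\kappa(u_0)-\kappa(u_1)|\le2\gamma$, and hence $\gamma\ge\Delta/3$.
\end{proof}

\section{Applications}\label{SEC:applications}

One run of the Tootsie Pop Algorithm (\tpa) of Huber and Schott \cite{tpa}
returns a Poisson variable with mean $\mu=\ln(Z_1/Z_0)$. Here $Z_0$ is a known
normalizing constant and $Z_1>Z_0$ is the one to be found. The target is
therefore $f(\mu)=Z_0e^\mu$.

In \cite{huberpois} this is handled by running \gpas{} twice, exponentiating
the second output, and applying a union bound. The failure probability is then
only bounded from above. The estimate of $Z_1$ also has infinite mean, because
an Inverse Gamma variable has a polynomial tail.

For this target $G'=G''=\mu$, so $n^*=\mu/\sigma^2$ and $\kappa=-2/\mu$.
Theorem~\ref{THM:main} reads as follows.

\begin{corollary}
Fix $0<\mu_1<\mu_2$. For small $\sigma$ there is an unbiased estimate of $Z_1$
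that is $\sigma$-pivotal on $(0,\infty)$. When $\mu\in[\mu_1,\mu_2]$, the
expected number of calls to \tpa{} is at most
\[
 \frac{\mu}{\sigma^2}+\frac{2\mu}{3\sigma}\Big(\frac1{\mu_1}-\frac1{\mu_2}\Big)
 +O(1).
\]
No $\sigma$-pivotal estimates satisfy this bound with a constant smaller than
$2/3$.
\end{corollary}

The error distribution is exact even if the interval $[\mu_1,\mu_2]$ misses
$\mu$. Let $q_-$ and $q_+$ be the $\delta/2$ and $1-\delta/2$ quantiles of
$\hat f/f(\mu)$, which can be computed from \eqref{EQ:law}. Then
$[\hat f/q_+,\ \hat f/q_-]$ contains $Z_1$ with probability exactly $1-\delta$,
whatever the value of $\mu$.

\begin{example}
For the Ising model on a graph with $m$ edges, let $Z(\beta)$ be the sum of
$e^{\beta h(x)}$ over all configurations $x$, where $h(x)$ counts the edges
whose endpoints agree. Under the uniform distribution, $h$ has mean $m/2$ and
is at most $m$. By Jensen's inequality, $\mu=\ln(Z(\beta)/Z(0))$ lies in
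$[\beta m/2,\beta m]$ for $\beta>0$. On this interval, the best worst-case
ratio to $\mu/\sigma^2$ for pivotal estimates built from the \tpa{} counts is
\[
 1+\frac{2\sigma}{3\beta m}+o(\sigma).
\]
For the $4\times4$ lattice with free boundary and $\beta=1$, we have $m=24$,
and the ratio is $1+\sigma/36+o(\sigma)$.
\end{example}

\end{document}
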